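# Arbitrarily Slow Convergence of a Nonmonotone Adaptive Conic Trust Region Method on a Fixed Polynomial

Claude

*Autonomous unpublished manuscript*

We show that the global convergence theorem for Cui's nonmonotone adaptive conic trust region method cannot be strengthened to any rate of convergence. We consider exact Hessians after the first iteration, exact subproblem solutions, and any continuous rule for the horizontal vectors that satisfies Cui's bounds. For all parameter values and every positive sequence tending to zero, there are starting points from which the method converges to the minimizer of $v^{18}+u^2(u^2-3v^7)^2$ more slowly than that sequence. The same holds for a positive definite sextic form, depending on the parameters, on which the traditional trust region method converges linearly. For zero horizontal vectors, we also construct for each prescribed rate a strictly convex function on which the method is slower than that rate from almost every starting point.

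## 1. Introduction

We study lower bounds for a trust region method applied to the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f$ is smooth, with gradient $g$ and Hessian $H$. We write $f_k=f(x_k)$ and $g_k=g(x_k)$, and $\|\cdot\|$ is the Euclidean norm.

Adaptive trust region methods compute the radius from local information. Fan and Yuan [1] took it to be $\mu_k\|g_k\|$, with a multiplier $\mu_k$ that passes from one iteration to the next. Shi and Guo [2] used the curvature of the model along a given direction, made positive by an integer shift. The method of Cui [3] has both features. Its radius is

$$\Delta_k=\mu_k\frac{\|s_{k-1}\|^2}{s_{k-1}^T\hat B_ks_{k-1}}\|g_k\|, \tag{2}$$

where $s_{k-1}$ is the last step and $\hat B_k$ is the shifted model Hessian. The method also uses the conic model of Davidon [4], the nonmonotone rule of Yu and Pu [5], and an average of reduction ratios of the kind studied by Dai and Xu [6]. Cui proved global convergence, and superlinear convergence to a nondegenerate minimizer under a Dennis–Moré condition.

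It is natural to expect a global rate as well. Grapiglia et al. [7] and Rieussec and Bastin [8] proved that broad classes of radius rules reach $\|g_k\|\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations when the model Hessians are bounded. These classes include the rule of [1]. For polynomials, the Łojasiewicz inequality gives at least a power rate for many monotone and nonmonotone methods; see [9, 10].

In the other direction, Cartis et al. [11] showed that Newton's method and its trust region version can need nearly $\varepsilon^{-2}$ iterations. Toint [12] showed that slow examples for regularization methods are not isolated. Recently, Jiang et al. [13] determined the cost of adaptivity for two classes of radius rules, which do not contain (2). Lower bounds beyond $\varepsilon^{-2}$ are known when the model Hessians are unbounded [14, 15]. In these works the objective is constructed to fit the required accuracy or rate.

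In this paper, we prove that the method of [3] has no rate at all, even with bounded exact Hessians. All our functions have minimum value zero at the origin, which is their only stationary point. Given a positive sequence $\varepsilon_k\to0$, we find runs for which

$$x_k\to0,\qquad \min\{f_k,\|g_k\|,\|x_k\|\}\ge\varepsilon_k\quad\text{for all sufficiently large }k. \tag{3}$$

The results concern exact subproblem solutions and continuous rules for the horizontal vectors, as specified in Assumption 4.

First, (3) occurs on the polynomial

$$F(u,v)=v^{18}+u^2(u^2-3v^7)^2. \tag{4}$$

This one function serves for all parameter values and all sequences $\{\varepsilon_k\}$; only the starting point changes. Second, when $N$ is large enough for the given parameters, the same is true of the sextic form

$$G_N(u,v)=v^6+N^2u^2(N^5u^2-3v^2)^2, \tag{5}$$

on which the traditional method converges linearly. Third, if the horizontal vectors vanish and the function may depend on $\{\varepsilon_k\}$, then (3) occurs from almost every starting point for a strictly convex function of one variable. We know of no earlier example of a globally convergent trust region method with exact Hessians that is arbitrarily slow on a fixed polynomial.

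Section 2 recalls the algorithm. Section 3 gives a criterion for (3), and Section 4 verifies it for (4) and (5). Section 5 contains the convex example, and Section 6 concludes.

## 2. Algorithm Description

The model at $x_k$ is

$$\varphi_k(s)=\frac{g_k^Ts}{1-\alpha_k^Ts}+\frac12\frac{s^TB_ks}{(1-\alpha_k^Ts)^2}, \tag{6}$$

where $B_k$ is symmetric and $\alpha_k$ is the horizontal vector. Put $\hat b_0=1$. For $k\ge1$, put

$$b_k=\frac{s_{k-1}^TB_ks_{k-1}}{\|s_{k-1}\|^2},\qquad \hat b_k=b_k+i, \tag{7}$$

where $i$ is the least nonnegative integer for which $\hat b_k>0$. The reference value and the averaged ratio are

$$M_k=\max\Big\{f_k,\sum_{i=0}^{\min\{k,m-1\}}\lambda_{ki}f_{k-i}\Big\},\qquad \hat r_k=\sum_{i=0}^{\min\{k,q\}}\omega_{ki}r_{k-i}. \tag{8}$$

Both sums are convex combinations, with weights fixed in advance.

**Algorithm 1** (the method of [3], with zero tolerance).

*Step 0.* Choose $x_0$, $\mu_0>0$, $0<\eta_0<\eta_1<1$, $0<c_0<1<c_1$, and integers $m\ge1$, $q\ge0$. Set $k=0$.

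*Step 1.* If $g_k=0$, stop. Otherwise choose $B_k$, set $\Delta_k=\mu_k\|g_k\|/\hat b_k$, choose $\alpha_k$, and set $j=0$.

*Step 2.* Compute a trial step $s$ by minimizing $\varphi_k$ subject to $\|s\|\le c_0^j\Delta_k$ and $1-\alpha_k^Ts>0$.

*Step 3.* Let $r=(M_k-f(x_k+s))/(-\varphi_k(s))$. If $r<\eta_0$, increase $j$ by one and return to Step 2.

*Step 4.* Set $s_k=s$, $r_k=r$, $x_{k+1}=x_k+s_k$, and

$$\mu_{k+1}=\begin{cases}c_1c_0^j\mu_k&\text{if }\hat r_k\ge\eta_1,\\ c_0^j\mu_k&\text{otherwise.}\end{cases} \tag{9}$$

Increase $k$ by one and return to Step 1.

*Remark 2.* We use only two properties of $\hat r_k$. It is a convex combination of $r_0,\dots,r_k$, and it is at least $\eta_1$ when $k\ge q$ and $r_{k-q},\dots,r_k\ge1$. The recursion $\hat r_k=0.85r_k+0.15\hat r_{k-1}$ used in the experiments of [3] has both properties for a suitable $q$, so our results cover it too. The index $k$ counts accepted steps only, and counting rejected trials would strengthen the lower bounds.

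*Remark 3.* Theorem 11 of [3] states the following. Suppose that $f$ is $C^2$, the initial level set is bounded, $\{B_k\}$ and $\{\alpha_k\}$ are bounded, and $\|\alpha_k\|\Delta_k\le\sigma<1$. Then every infinite run satisfies $\liminf\|g_k\|=0$.

## 3. Analysis of Slow Convergence

If $b_k$ is very small and positive, then $\Delta_k$ is very large, and the resulting rejections make $\mu_{k+1}$ very small. Many short steps follow. We show that the last of these steps can again have very small positive curvature, so that the process repeats. We work in the following setting.

**Assumption 4.** (i) $B_0=I$, $\alpha_0=0$, and $B_k=H(x_k)$ for $k\ge1$. Step 2 returns a global minimizer. (ii) There are constants $A\ge0$ and $\sigma\in(0,1)$ such that, for $k\ge1$, the vector $\alpha_k$ is a continuous function of $(x_0,\Delta_0,\dots,x_k,\Delta_k)$ with

$$\|\alpha_k\|\le A,\qquad \|\alpha_k\|\Delta_k\le\sigma. \tag{10}$$

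The choices of $B_0$ and $\alpha_0$ are those of the experiments in [3], and the bounds (10) are assumed there. Any continuous formula for $\alpha_k$ satisfies (ii) after projection onto the ball of radius $\min\{A,\sigma/\Delta_k\}$.

For $\Delta>0$ and $\|\alpha\|\Delta<1$, consider the model (6) with data $g(x),H(x),\alpha$ on the ball $\|s\|\le\Delta$. Let $-P(x,\alpha,\Delta)$ be its minimum and $S(x,\alpha,\Delta)$ its set of minimizers. By compactness, $P$ is continuous and $S$ has a closed graph. We write $s(x,\alpha,\Delta)$ for the minimizer when it is unique.

For $\alpha=0$, a feasible $s$ is a minimizer if and only if

$$(H+\nu I)s=-g,\qquad H+\nu I\succeq0,\qquad \nu(\Delta-\|s\|)=0 \tag{11}$$

for some $\nu\ge0$, and it is unique if $H+\nu I\succ0$; see [16]. We call $(x,\Delta)$ *regular* if (11) holds with $\nu>0$ and $H+\nu I\succ0$. Finally, we put

$$Q(x)=g(x)^TH(x)g(x).$$

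**Lemma 5.** *Let $f$ be $C^3$, and let $g(z)\ne0$.*

*(a) If $(z,\rho)$ is regular, then $s(x,\alpha,\Delta)$ is unique and continuous near $(z,0,\rho)$.*

*(b) There is $R>0$ such that, for $\|x-z\|\le R$, $\|\alpha\|\le A$ and $0<\Delta\le R$, the minimizer $s=s(x,\alpha,\Delta)$ is unique and continuous, and*

$$f(x)-f(x+s)>\eta_1P(x,\alpha,\Delta). \tag{12}$$

*Moreover, $s/\Delta\to-g(z)/\|g(z)\|$ as $(x,\Delta)\to(z,0)$, uniformly in $\alpha$.*

*(c) Suppose also that $Q(z)=0$ and that, at $z$,*

$$D^3f[g,g,g]+2\|Hg\|^2>2A\|g\|^2\|Hg\|. \tag{13}$$

*Then $R$ can be chosen so that $s^TH(z+s)s<0$ whenever $s=s(z,\alpha,\Delta)$, $\|\alpha\|\le A$ and $0<\Delta\le R$.*

*Proof.* We use the collinear scaling of [4]. Put $a=\Delta\alpha$ and $s=\Delta w/(1+a^Tw)$. The model becomes $\Delta(g^Tw+\frac12w^T(\Delta H)w)$. The constraint becomes $\|w\|\le1+a^Tw$, which is equivalent to

$$w=\frac{a}{1-\|a\|^2}+\frac{(I-aa^T)^{-1/2}y}{\sqrt{1-\|a\|^2}},\qquad\|y\|\le1.$$

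Thus $y$ solves a quadratic subproblem on the unit ball. Its data $(\tilde g,\tilde H)$ depend continuously on $(g,\Delta H,a)$ and equal $(g,\Delta H)$ when $a=0$.

For $\tilde g\ne0$, the function $\|(\tilde H+\nu I)^{-1}\tilde g\|$ is strictly decreasing in $\nu$ where $\tilde H+\nu I\succ0$. Hence regularity persists under small changes of the data, and the solution varies continuously. This proves (a).

The data $(g(z),0)$ are regular, with solution $-e$, where $e=g(z)/\|g(z)\|$. This gives the uniqueness, the continuity and the limit in (b). Both $f(x)-f(x+s)$ and $P$ equal $\Delta(\|g(z)\|+o(1))$, so (12) follows.

For (c), let $\varphi$ be the model at $z$. For small $\Delta$, its gradient does not vanish on the ball, so $s/\Delta=-\nabla\varphi(s)/\|\nabla\varphi(s)\|$. Since

$$\nabla\varphi(s)=g+(H+g\alpha^T+\alpha g^T)s+O(\Delta^2),$$

we obtain

$$\frac s\Delta=-e+\Delta(I-ee^T)\Big(\frac{He}{\|g\|}+\alpha\Big)+o(\Delta).$$

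Using $e^THe=0$, we find, uniformly in $\alpha$,

$$s^TH(z+s)s=-\Delta^3\Big(D^3f[e,e,e]+\frac{2\|He\|^2}{\|g\|}+2\alpha^THe+o(1)\Big).$$

By (13), this is negative for small $\Delta$. □

**Definition 6.** Let $f\ge0$ be $C^3$. An open set $U$ is a *stalling region*, with constant $\gamma>1$, if for every $z\in U$ there is a regular pair $(z,\rho)$ such that the following conditions hold with $d=s(z,0,\rho)$.

(S1) $g(z)\ne0$, $\|H(z)\|<1$, $H(z)$ has a negative eigenvalue, and (13) holds at $z$.

(S2) $z+d\in U$, $d^TH(z+d)d<0$, and $t\mapsto Q(z+s(z,0,t))$ takes both signs in every neighborhood of $\rho$.

(S3) $\eta_1P(z,0,\rho)<f(z)-f(z+d)<f(z)/2$.

(S4) $\gamma f(z)-f(z+s)<\eta_0P(z,0,t)$ for all $t\ge\rho/c_0$ and $s\in S(z,0,t)$.

Now let the starting point depend continuously on a real parameter $\theta$. All quantities in Algorithm 1 become functions of $\theta$.

**Definition 7.** For $k\ge1$, a compact interval $J$ is a *$k$-interval* if the following conditions hold on $J$.

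(i) $x_0,\dots,x_k$ and $\Delta_0,\dots,\Delta_{k-1}$ are continuous, and $\mu_k$ is constant.

(ii) $r_i>\eta_1$ and $f_{i+1}<f_i$ for all $i<k$.

(iii) $x_k\in U$ and $M_k\le\gamma f_k$.

(iv) $b_k$ takes both signs.

The next lemma inserts any number of iterations while the function value falls by less than one half.

**Lemma 8.** *Suppose that Assumption 4 holds and $U$ is a stalling region. For every integer $K\ge m$, every $k$-interval contains two disjoint $(k+K+1)$-intervals on which $f_{k+K+1}>f_k/2$.*

*Proof.* The function $b_k$ is continuous and takes both signs. Hence it has a zero $\theta^*$ such that $b_k>0$ on an adjacent interval. Below, $\theta$ tends to $\theta^*$ within that interval. Then $\Delta_k\to\infty$, and $\alpha_k\to0$ by (10).

Let $z=x_k(\theta^*)$, take $\rho$ and $d$ from Definition 6, and put $\bar z=z+d$. By (S2), $\bar z\in U$ and $Q(\bar z)=0$. Take $R$ from Lemma 5(b) and (c) at $\bar z$. Reduce it so that the closed ball $V$ of radius $R$ about $\bar z$ satisfies

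$$V\subset U,\qquad\max_Vf\le\gamma\min_Vf,\qquad\min_Vf>f(z)/2. \tag{14}$$

Set $R_{K+1}=R$. For $i=K,\dots,1$, choose $0<R_i\le R_{i+1}/2$ so that

$$s^TH(x+s)s<0\quad\text{if } s=s(x,\alpha,R_{i+1}/2),\quad \|x-\bar z\|\le R_i,\quad \|\alpha\|\le A. \tag{15}$$

This is possible by Lemma 5(c), continuity, and compactness of the set of vectors $\alpha$.

*The long step.* We claim that, if $\theta$ is close enough to $\theta^*$ and $c_0^j\Delta_k$ is close enough to $\rho$, then trials $0,\dots,j-1$ are rejected. Otherwise there are sequences $\theta\to\theta^*$, $t\le\Delta_k$ and $s\in S(x_k,\alpha_k,t)$ with $\liminf t\ge\rho/c_0$ and

$$\gamma f_k-f(x_k+s)\ge\eta_0P(x_k,\alpha_k,t). \tag{16}$$

Test the model on an eigenvector of length $t$ for the least eigenvalue of $H(x_k)$, with its sign chosen to make the first term of (6) nonpositive. By (10), this gives $P\ge|\lambda_{\min}(H(x_k))|t^2/8$. Since $f\ge0$, (16) shows that the radii $t$ are bounded. Passing to a subsequential limit in (16) contradicts (S4), and the claim follows.

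For such $\theta$ and $j$, Lemma 5(a), (S2) and (S3) give three further facts, after shrinking the two neighborhoods if necessary. Trial $j$ is accepted, with $r_k>\eta_1$ and $f_{k+1}<f_k$. The new point satisfies $\|x_{k+1}-\bar z\|\le R_1$. The number $b_{k+1}$ lies in a fixed compact subset of $(-1,0)$.

By (S2), we can choose $\rho^+$ and $\rho^-$ in this neighborhood of $\rho$ so that the points $z^\pm=z+s(z,0,\rho^\pm)$ satisfy $Q(z^+)>0>Q(z^-)$. For every large $j$, there is a compact interval $I_j$, with endpoints $\theta_j^\pm$, such that $c_0^j\Delta_k$ equals $\rho^\pm$ at $\theta_j^\pm$ and lies between these values on $I_j$. The intervals $I_j$ tend to $\theta^*$ and do not contain it.

For large $j$, the point $x_{k+1}$ is therefore continuous on $I_j$, and

$$\mu_{k+1}=c_1c_0^j\mu_k,\qquad\hat b_{k+1}=1+b_{k+1}.$$

Hence $\Delta_{k+1}$ is continuous on $I_j$ and tends to zero uniformly as $j\to\infty$. Also $x_{k+1}(\theta_j^\pm)\to z^\pm$.

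*The short steps.* Lemma 5(b), applied at $z^\pm$, gives

$$b_{k+2}(\theta_j^\pm)\to Q(z^\pm)/\|g(z^\pm)\|^2.$$

Since $\mu_{k+i}\le c_1^{i-1}\mu_{k+1}$, induction on $i$ shows that, at $\theta_j^+$ and for $2\le i\le K+1$,

$$x_{k+i}\to z^+,\qquad b_{k+i}\to Q(z^+)/\|g(z^+)\|^2>0,\qquad\Delta_{k+i}\to0.$$

Fix $j$ so large that $\Delta_{k+1}\le R_2/2$ on $I_j$, that $b_{k+2}(\theta_j^-)<0$, and that

$$b_{k+i}(\theta_j^+)>0,\qquad\Delta_{k+i}(\theta_j^+)<R_2/2\qquad(2\le i\le K+1). \tag{17}$$

We construct compact intervals $I_j=J_2\supset\dots\supset J_{K+1}$, all having $\theta_j^+$ as an endpoint, with the following properties. On $J_i$, conditions (i) and (ii) of Definition 7 hold at index $k+i$, and $\|x_{k+i}-\bar z\|\le R_i$. At the other endpoint of $J_i$, we have $b_{k+i}<0$. For $i=2$, these properties follow from Lemma 5(b) and the choice of $j$.

Suppose that $J_i$ is given, with $i\le K$. Move from $\theta_j^+$ toward the first zero of $b_{k+i}$. Along the way, $\Delta_{k+i}=\mu_{k+i}\|g_{k+i}\|/b_{k+i}$ is continuous and tends to infinity. By (17), it starts below $R_{i+1}/2$. Let $J_{i+1}$ end at the first point where it equals $R_{i+1}/2$.

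By Lemma 5(b), the first trial is accepted throughout $J_{i+1}$. It is continuous, decreases $f$, and has ratio greater than $\eta_1$. Thus $\mu_{k+i+1}=c_1\mu_{k+i}$ and

$$\|x_{k+i+1}-\bar z\|\le R_i+R_{i+1}/2\le R_{i+1}.$$

At the new endpoint, (15) gives $b_{k+i+1}<0$. This completes the construction.

On $J_{K+1}$, the last $m$ iterates lie in $V$. By (14) and (17), it is a $(k+K+1)$-interval. Since $f_k\to f(z)$ on $I_j$, (14) also gives $f_{k+K+1}>f_k/2$ for large $j$. Two sufficiently separated large values of $j$ give disjoint intervals. □

We now nest these intervals, as in the construction of Liouville numbers.

**Theorem 9.** *Suppose that Assumption 4 holds. Let $f\ge0$ be $C^3$, with bounded level sets, $f(0)=0$, and no stationary point other than $0$. Suppose that $f$ has a stalling region and that $J$ is a $1$-interval.*

*(a) For every positive sequence $\varepsilon_k\to0$, continuum many $\theta\in J$ give runs satisfying (3).*

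*(b) There is $\varepsilon>0$ such that the number of iterations needed to reach $\|g_k\|<\varepsilon$ is unbounded on $J$.*

*Proof.* For $l\ge0$, let $e_l>0$ be the minimum of $\min\{f(x),\|g(x)\|,\|x\|\}$ on the compact set

$$\Big\{x:\ 2^{-l}\min_Jf_1\le f(x)\le\max_Jf_0\Big\}.$$

One application of Lemma 8, with $K$ arbitrary, proves (b) with $\varepsilon=e_1$.

For (a), choose integers $1=k_0<k_1<\cdots$ with $k_{l+1}>k_l+m$, such that $\varepsilon_k\le e_{l+1}$ whenever $l\ge1$ and $k\ge k_l$. Lemma 8 gives a binary tree of nested compact intervals whose level $l$ consists of disjoint $k_l$-intervals. The intersection along each infinite branch is nonempty, and different branches give different points.

For such a point, $\{f_k\}$ is decreasing and $f_{k_l}\ge2^{-l}f_1$. Therefore, for $l\ge1$ and $k_l\le k\le k_{l+1}$,

$$\min\{f_k,\|g_k\|,\|x_k\|\}\ge e_{l+1}\ge\varepsilon_k.$$

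The iterates stay in a compact level set, so $\{B_k\}$ is bounded. By Remark 3, a subsequence of the iterates tends to $0$. Monotonicity then gives $f_k\to0$, and hence $x_k\to0$. □

## 4. Polynomial Examples

The polynomials (4) and (5) are nonnegative and have bounded level sets. The origin is their only stationary point, because

$$\tfrac72uF_u+vF_v=18v^{18}+21u^2(u^2-3v^7)^2,\qquad x^T\nabla G_N(x)=6G_N(x).$$

We treat them together. For $v>0$, both can be written as

$$f=v^p\big(1+\delta^6\psi(\xi)\big),\qquad\xi=\frac u{\delta^5v},\qquad\psi(\xi)=\xi^2(\xi^2-3)^2. \tag{18}$$

For $F$ we take $p=18$ and $\delta=v^{1/2}$. For $G_N$ we take $p=6$ and $\delta=N^{-1/2}$. The function $\psi$ has local maxima at $\pm1$, with $\psi''(\pm1)=-24$. The long steps will cross back and forth between the two corresponding ridges. Define

$$\zeta=\frac{1-|\xi|}{\delta},\qquad U=\Big\{(u,v):\ 0<v<\frac1N,\ \ \frac18<\zeta<4\Big\}. \tag{19}$$

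In both cases $v\le\delta^2\le1/N$ on $U$. The symbols $O$, $o$ and $\sim$ below refer to $N\to\infty$, uniformly on $U$.

**Lemma 10.** *For all sufficiently large $N$, depending only on $\eta_0,\eta_1,c_0$ and $A$, the set (19) is a stalling region for the corresponding function $F$ or $G_N$.*

*Proof.* Let $z=(u,v)\in U$. By symmetry, we may take $u>0$. For bounded $\xi$, differentiation of (18) gives

$$\partial_u^i\partial_v^j(f-v^p)=O(\delta^{6-5i}v^{p-i-j}). \tag{20}$$

Since $\psi'(1-\zeta\delta)\sim24\zeta\delta$, we have

$$\begin{gathered}f_u\sim24\zeta\delta^2v^{p-1},\qquad f_v\sim pv^{p-1},\\ f_{uu}\sim-24\delta^{-4}v^{p-2},\qquad f_{uv}=O(\delta v^{p-2}),\qquad f_{vv}\sim p(p-1)v^{p-2}.\end{gathered} \tag{21}$$

Consequently,

$$Q=v^{3p-4}\big(p^3(p-1)-24^3\zeta^2+o(1)\big). \tag{22}$$

The number $p^3(p-1)$ is $1080$ or $99144$. Both lie between $24^3/16=864$ and $9\cdot24^3=124416$. Thus $Q>0$ at $\zeta=1/4$ and $Q<0$ at $\zeta=3$.

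*Condition (S1).* By (21), $g\ne0$, $f_{uu}<0$, and $\|H\|=O(\delta^{-4}v^{p-2})=O(\delta^4)$. By (20) and (21),

$$\begin{gathered}\|Hg\|^2\sim(576\zeta)^2\delta^{-4}v^{4p-6},\\ D^3f[g,g,g]=O(\delta^{-3}v^{4p-6}),\qquad\|g\|^2\|Hg\|=O(\delta^{-2}v^{4p-5}).\end{gathered}$$

The first quantity dominates the other two, so (13) holds.

*Condition (S2).* For $\tau\in[3/2,5/2]$, put

$$\nu=-f_{uu}+\frac{f_u}{\tau\delta^5v}>0.$$

The diagonal entries of $H+\nu I$ are asymptotic to $24\zeta\tau^{-1}\delta^{-3}v^{p-2}$ and $24\delta^{-4}v^{p-2}$. The off-diagonal entry is $O(\delta v^{p-2})$, so the matrix is positive definite. By Cramer's rule, the components of $d=-(H+\nu I)^{-1}g$ satisfy

$$d_u\sim-\tau\delta^5v,\qquad d_v\sim-h,\qquad\text{where } h=p\delta^4v/24, \tag{23}$$

uniformly in $\tau$.

Passing from $z$ to $z+d$ decreases $v$, and changes $v$ and $\delta$ by factors $1+o(1)$. Hence $\xi(z+d)=1-\tau+o(1)$. As $\tau$ increases, $\zeta(z+d)$ therefore moves continuously from a value above $3$ to a negative value. On some subinterval it stays in $[1/4,3]$ and attains both endpoints. There $z+d\in U$, and $Q(z+d)$ takes both signs.

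Since $Q(z+d)$ is a rational function of $\nu$, it changes sign at an isolated zero in this subinterval. Fix the corresponding $d$ and put $\rho=\|d\|\sim h$. The pair $(z,\rho)$ is regular. As $\|d\|$ is continuous and strictly decreasing in $\nu$, the sign change is the one required in (S2). Finally, (21) and (23) give

$$d^TH(z)d\sim d^TH(z+d)d\sim-24\tau^2\delta^6v^p<0. \tag{24}$$

*Condition (S3).* By (21), (23) and (24),

$$P(z,0,\rho)=-g^Td-\tfrac12d^THd\sim pv^{p-1}h=p^2\delta^4v^p/24.$$

By (18),

$$f(z)-f(z+d)=v^p-(v+d_v)^p+O(\delta^6v^p)\sim p^2\delta^4v^p/24.$$

Since $\eta_1<1$ and $f(z)\sim v^p$, both inequalities follow.

*Condition (S4).* Put $\kappa=(p/24)\sqrt{c_0^{-2}-1}$ and $\gamma=1+\kappa^6/2$. Let $t\ge\rho/c_0$ and $s\in S(z,0,t)$. We consider two cases.

*Case 1.* If $t\ge\delta v$, the feasible step $(-t,0)$ gives

$$P(z,0,t)\ge\tfrac12|f_{uu}|t^2\ge11\delta^{-2}v^p>\gamma f(z)/\eta_0.$$

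As $f\ge0$, the required inequality holds.

*Case 2.* If $t<\delta v$, we use (11). Its multiplier satisfies $\nu\ge-f_{uu}>0$, so $\|s\|=t$. The second row of the linear system gives

$$|s_v|\le\frac{f_v+|f_{uv}|t}{f_{vv}+\nu}\le(1+o(1))h.$$

Since $t\ge(1-o(1))h/c_0$, it follows that $|s_u|\ge(\kappa-o(1))\delta^4v$. Passing to $z+s$ again changes $v$ and $\delta$ by factors $1+o(1)$. Hence $|\xi(z+s)|\ge(\kappa-o(1))/\delta$, and (18) gives

$$f(z+s)\ge(1+\kappa^6-o(1))v^p>\gamma f(z).$$

The required inequality holds in this case too. □

**Theorem 11.** *Let the parameters of Algorithm 1 be arbitrary, and suppose that Assumption 4 holds. There is $N_0$, depending only on $\eta_0,\eta_1,c_0$ and $A$, with the following property. Let $N\ge N_0$, let $f$ be $F$ or $G_N$, and let $0<v_0<1/N$. Then there is a compact segment of the line $v=v_0$ such that:*

*(a) for every positive sequence $\varepsilon_k\to0$, continuum many starting points on the segment give runs satisfying (3);*

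*(b) for some fixed $\varepsilon>0$, the number of iterations needed to reach $\|g_k\|<\varepsilon$ is unbounded over starting points on the segment.*

*Proof.* Take the segment $v=v_0$, $u>0$, $1/4\le\zeta\le3$, with parameter $\theta=\zeta$. By Lemma 10 and Theorem 9, it suffices to show that $[1/4,3]$ is a $1$-interval.

The first trial is $s_0=-\beta g_0$, where $\beta=\min\{1,\mu_0\}$. Its length is $O(v_0^{p-1})=O(\delta^8v_0)$. Along this step, $v$ decreases and $\zeta$ changes by $o(1)$, so the whole step lies in $U$. Since $\|H\|=o(1)$ there, the actual reduction is asymptotic to $\beta\|g_0\|^2$. The predicted reduction is $(\beta-\beta^2/2)\|g_0\|^2$.

Thus the trial is accepted, with $r_0>\eta_1$, $f_1<f_0$ and $\mu_1=c_1\mu_0$. Also $M_1\le f_0\le\gamma f_1$, since $f_0\sim f_1$. By (21), the quantity $b_1\|g_0\|^2=g_0^TH(x_1)g_0$ has the expansion (22). It is therefore positive at $\theta=1/4$ and negative at $\theta=3$. □

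## 5. A Convex Example

Theorem 11 does not assert that the slow starting points have positive measure. If the function may depend on the rate, they can have full measure.

**Theorem 12.** *Let $n=1$ and $\alpha_k=0$ for all $k$, and suppose that Assumption 4(i) holds. Fix the parameters and weights of Algorithm 1. For every sufficiently large even $p$ and every positive sequence $\varepsilon_k\to0$, there are an even function $f\in C^{p-1}(R)$ and a constant $C$ with*

$$\tfrac12x^p\le f(x)\le2x^p,\qquad\tfrac12px^p\le xf'(x)\le2px^p,\qquad0<f''(x)\le Cx^{p-2}\qquad(x\ne0), \tag{25}$$

*such that (3) holds for Lebesgue almost every $x_0$.*

*Proof.* We perturb $x^p$ in narrow windows placed at random. By symmetry, we consider $x>0$. Put

$$D_0=\frac{16}{\eta_0},\qquad D=D_0e^{mD_0},\qquad L=D+2m+2q+\frac{2c_1}{c_1-1}+6,$$

and let $p\ge D$. We use the coordinate $y=-p\ln x$ and call the increase of $y$ in a step its *advance*. A step $s=-\tau x$ with $0<\tau\le1/2$ has advance between $p\tau$ and $2p\tau$.

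*The function.* Choose $0<w\le1/4$ with

$$\frac{1-w}{1+w}\Big(1-\frac{2w}{c_0}\Big)\ge\eta_0. \tag{26}$$

There are $w_0\in(0,w)$ and a smooth function $\chi$, supported in $|y|\le w$, such that

$$|\chi|\le wx^p,\qquad|\chi'|\le wpx^{p-1},\qquad\chi''\le p(p-1)x^{p-2},$$

with equality in the last relation for $|y|\le w_0$. Indeed, take a narrow bump $0\le\chi_1\le p(p-1)x^{p-2}$ that attains the upper bound near $x=1$. Let $\chi_2\ge0$ consist of one bump on each side of it, with the same total mass and first moment as $\chi_1$. The equation $\chi''=\chi_1-\chi_2$ has a compactly supported solution, which is small in $C^1$ when $\chi_1$ is narrow.

Choose increasing positive integers $K_l$ such that

$$\varepsilon_k\le\tfrac12e^{-(2l+3)L}\quad\text{for }k\ge K_l, \tag{27}$$

and put $\beta_l=1/(2pK_lc_1^{K_l})$. Let $Y_1,Y_2,\dots$ be independent, with $Y_l$ uniform on $[lL,lL+2]$. With $a_l=e^{-Y_l/p}$, define

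$$f(x)=x^p-\sum_{l\ge1}(1-\beta_l)a_l^p\chi(x/a_l).$$

We call $|y-Y_l|\le w$ the $l$th *window* and $|y-Y_l|\le w_0$ its *core*. The windows are disjoint, and on the $l$th core we have $f''=\beta_lp(p-1)x^{p-2}$. The bounds (25) hold. Since $f^{(i)}(x)=O(x^{p-i})$ for each $i$, the even extension of $f$ is $C^{p-1}$.

*Bounds on the steps.* For $k\ge1$, the trial with multiplier $\mu=c_0^j\mu_k$ is

$$s=-\min\{\mu,1\}f'(x_k)/f''(x_k).$$

Call a step *ordinary* if $k\ge1$ and $x_k$ is outside the windows. Its advance is at most $2\min\{\mu,1\}$. If it also ends outside the windows, its ratio is at least $1$, because $(x^p)'''>0$.

For every $k\ge0$, the predicted reduction lies between $f'(x_k)|s|/2$ and $f'(x_k)|s|$. Since $f\ge0$, (25) shows that a trial $s=-\tau x_k$ can be accepted only if

$$2p\tau\le D_0e^{y_k-y_{k'}},\qquad k'=\max\{0,k-m+1\}. \tag{28}$$

We claim that every accepted step has $\tau\le1/2$ and advance at most $D$. For $k=0$, (28) gives advance at most $D_0$, and for ordinary steps the claim is clear. Suppose that it holds before index $k\ge1$, and that $x_k$ lies in a window. The gaps between windows exceed $D+2m$, so none of the previous $m-1$ steps left a window. Each of those steps therefore had advance at most $D_0$. Now (28) gives $2p\tau\le D\le p$, which proves the claim.

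Trials violating (28) are rejected whatever the value of $f\ge0$ at the trial point. The iterates are positive and decreasing, and $x_k\to0$ by Remark 3.

*The probability of reaching a core.* Fix $x_0>0$, and let $l\ge2$ satisfy $y_0<(l-1)L$. The first iterate beyond window $l-1$ has $y\le(l-1)L+3+D$. From then on, as long as $y_k<lL-3$, the steps are ordinary and are accepted at the first trial with ratio at least $1$. After $q$ such steps, the multiplier grows by the factor $c_1$ at each step. The steps among them with $\mu_k<1$ thus have total advance at most $2q+2c_1/(c_1-1)$.

By the choice of $L$, the first iterate with $y_k\ge lL-3$ has $\mu_k\ge1$ and $y_k<lL-1$. The bounds on the steps show that this iterate is determined by $Y_1,\dots,Y_{l-1}$.

The subsequent steps are full Newton steps until a window is entered. Their advance is the constant $h=-p\ln(1-1/(p-1))\in(1,2)$. A full Newton step into a window is accepted as well: its predicted reduction exceeds $x^p/2$, so its ratio is at least $1-2w\ge\eta_0$.

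Some point of the progression $y_k+ih$ lies in $[lL,lL+2]$. With conditional probability at least $w_0/2$, this point lies in the $l$th core. In that event the earlier points of the progression miss the window, because $h>w+w_0$. Hence, given $Y_1,\dots,Y_{l-1}$, the run reaches the $l$th core with multiplier at least $1$ with probability at least $w_0/2$. We then say that window $l$ *catches* the run.

*The delay caused by a core.* Suppose that the run is caught at $x=x_k$. The first trial has length $f'/f''\ge x/(2p\beta_l)>x$ and is rejected. The accepted step $s$ has $|s|\le x/2$, so its multiplier satisfies

$$c_0^j\mu_k=|s|f''(x)/f'(x)\le p\beta_l. \tag{29}$$

This step leaves the window. Otherwise $p|s|/x\le2w$, and the preceding trial $s'$ has $p|s'|/x\le2w/c_0$. By convexity and (26), the ratio of that trial is at least

$$\frac{f'(x+s')}{f'(x)}\ge\frac{1-w}{1+w}\Big(1-\frac{|s'|}x\Big)^{p-1}\ge\eta_0,$$

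which contradicts its rejection.

The new iterate has $y\le lL+3+D$. By (29), the next $K_l$ steps are ordinary and have total advance at most $2K_lc_1^{K_l}p\beta_l=1$. Therefore

$$y_{K_l}\le(l+1)L\quad\text{if window } l\text{ catches the run.} \tag{30}$$

*Completion of the proof.* For large $l$, the probability that none of the windows $l,\dots,2l$ catches the run is at most $(1-w_0/2)^{l+1}$. By the Borel–Cantelli lemma and (30), almost surely $y_{K_l}\le(2l+1)L$ for all large $l$. For large $l$ and $K_l\le k\le K_{l+1}$, (25) and (27) then give

$$\min\{f_k,|g_k|,|x_k|\}\ge\tfrac12e^{-y_k}\ge\tfrac12e^{-(2l+3)L}\ge\varepsilon_k.$$

Thus (3) holds almost surely for each $x_0\ne0$. The iterates are jointly measurable in $x_0$ and $(Y_l)$. By Fubini's theorem, some choice of $(Y_l)$ gives (3) for almost every $x_0$. □

*Remark 13.* The traditional radius rule converges linearly on $G_N$ and on the functions of Theorem 12. Here we mean the monotone quadratic model method with exact Hessians, which multiplies the radius by $c_0$ after a rejection and does not reduce it after an acceptance.

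For these functions, $f$ and $\|g\|$ are comparable to $\|x\|^p$ and $\|x\|^{p-1}$, and $\|H\|=O(\|x\|^{p-2})$. At radius $t$, the Cauchy step predicts a reduction of at least $c\|x\|^{p-1}\min\{t,\|x\|\}$, for some $c>0$. The model error is $O(\|x\|^{p-2}t^2)$ for $t\le\|x\|$. Hence all radii below a fixed multiple of $f_k^{1/p}$ are accepted. Since $f_k$ decreases, induction shows that the accepted radii exceed another fixed multiple of $f_k^{1/p}$. It follows that $f_{k+1}\le(1-c')f_k$ for some $c'>0$.

*Remark 14.* A positive lower bound on the curvature restores a rate, by a standard argument. Assume the hypotheses in Remark 3, and replace $\hat b_k$ by $\max\{\hat b_k,\underline b\}$, where $\underline b>0$ is fixed.

Lemmas 6 and 7 of [3] bound the predicted reduction at radius $t$ below by a multiple of $\|g_k\|\min\{t,\|g_k\|/\|B_k\|\}$, and the model error by $O(t^2)$. Thus radii $t\le c\|g_k\|$ are accepted, for some $c>0$, and the multiplier never falls below $\min\{\mu_0,c_0c\underline b\}$. As $\hat b_k$ is bounded above, the accepted radius $t_k$ is at least a fixed multiple of $\|g_k\|$.

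Lemma 9 of [3] gives $\sum_k\|g_k\|\min\{t_k,\|g_k\|/\|B_k\|\}<\infty$. None of these three lemmas uses the formula for the radius. Hence $\sum_k\|g_k\|^2<\infty$, and $O(\varepsilon^{-2})$ iterations suffice to reach $\|g_k\|\le\varepsilon$.

## 6. Conclusions

The global convergence theorem of [3] admits no rate under its hypotheses, even for one polynomial in two variables with exact Hessians and exact subproblem solutions. No choice of the memory, the weights, or a continuous horizontal vector rule satisfying (10) changes this. With zero horizontal vectors, any prescribed rate also fails from almost every starting point for a suitable strictly convex function. All our minimizers are degenerate, so the superlinear convergence theorem of [3] is not affected.

The cause is that the integer shift makes the curvature positive without bounding it away from zero, while the multiplier carries the effect of a small curvature into later iterations. A fixed lower bound on the curvature removes the problem.

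Our results are stated in exact arithmetic and do not cover quasi-Newton updates. We do not know whether a polynomial can force convergence slower than every power of $1/k$ from a set of starting points of positive measure.
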